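# Average case optimality of 2-thresholding for Gaussian dictionaries, under a lattice assumption

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many channels a polynomial time algorithm needs to find the joint support of a sparse multichannel signal. We take a $d\times K$ Gaussian dictionary, a random support of size $S$ and random signs as coefficients. We assume that learning with errors is hard at subexponentially small error rates. Let $d\log d\ll S\ll d^2/\log d$ and $S\ll K\le d^{O(1)}$, and let the noise level lie between $\exp(-S^{0.49})$ and $1$. Then finding all but $o(S)$ atoms in polynomial time takes $(4+o(1))(S/d)^2\log(K/S)$ channels, and 2-thresholding attains this number. The obstruction is computational: for $S\le d^{1.9}$ and the smallest of these noise levels, exhaustive search needs one channel. For $S\le d\le\sqrt K$ and polynomial $K$, we prove a lower bound within a factor $O(\log d)$ of thresholding. Under a subexponential hardness assumption, it extends to dictionaries for which this factor is $O(\log\log K)$.

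## 1. THE PROBLEM AND TWO WAYS TO ATTACK IT

Consider a central unit that collects $d$ samples from each of $N$ sensors. All sensors see the same $S$ atoms of a dictionary $\mathbf\Phi=(\varphi_1,\dots,\varphi_K)$, each with its own coefficients, and the unit has to name these atoms. With the signals $y_n$ as columns of $Y$ and the coefficients $x_n\in\mathbb R^S$ as columns of $X$, the data are

$$Y=\mathbf\Phi_\Lambda X+\sigma Z.\tag{1}$$

Here $\mathbf\Phi$ and $Z$ have independent standard Gaussian entries, $\Lambda$ is a uniformly random list of $S$ distinct indices, and $\mathbf\Phi,\Lambda,X,Z$ are independent.

Our main model for $X$ is the *sign model*, with independent uniform entries $\pm1$. More generally, we call $X$ *discrete with energy $H\ge1$* if its law can be sampled efficiently and

$$X=DU,\qquad D=\mathrm{diag}(\alpha_i),\quad\alpha_i\in[1,\infty),\qquad U\in\mathbb Z^{S\times N},\qquad\mathbb E\|x_n\|^2\le H^2\ \text{ for all }n.$$

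Up to scaling, this includes Gaussian coefficients rounded to a grid. For $N=1$ it includes exact Gaussian coefficients, up to an event of probability $O(1/S)$: multiply them by $S^2$, and put the moduli in $D$ and the signs in $U$.

An algorithm receives $(\mathbf\Phi,Y)$ and returns a set $\Gamma$ of at most $M$ indices, where $M=S$ unless stated otherwise. Its *recovery rate* is $\mathbb E|\Gamma\cap\Lambda|/S$. It is *efficient* if it runs in time $K^{O(1)}$. Logarithms are natural, and $a\ll b$ means $a/b\to0$.

The cheapest approach is the thresholding algorithm of Schnass, Vandergheynst, Gribonval, Mailhé and Rauhut [1, 2]. We use it with $p=2$ and sensing atoms $\psi_k=\varphi_k/\|\varphi_k\|$, so it returns the $S$ indices with the largest $\|\psi_k^\star Y\|_2$. For a support with small 2-coherence, the analysis in [1] calls for about $\log K$ channels, and [3] gives similar guarantees for convex relaxation. Second order statistics also reach supports with $S>d$ [4, 5]. For sensors with independent dictionaries, [5] shows that the number of channels then scales as $(S/d)^2$ up to a logarithm. We need the following version, with its constant.

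**Proposition 1.1.** *In the sign model let $\sigma\le1$, and let $d$, $S$ and $\kappa:=\log(K/S)$ tend to infinity with $\kappa\ll d$ and $S\kappa\ll d^2$. If, for a fixed $\delta>0$,*

$$(1+\delta)\Big(\frac{4S^2}{d^2}+\frac{8S}{d}\Big)\kappa\le N\ll S,$$

*then the recovery rate of 2-thresholding tends to one.*

At the other extreme, we can try all vectors $x'\in\{0,\pm1\}^K$ with $S$ nonzero entries and keep the best fit to the first channel. Extend $x_1$ by zeros. With high probability the noise in this channel has norm at most $2\sigma\sqrt d$, so a wrong candidate can win only if $\|\mathbf\Phi(x'-x_1)\|\le4\sigma\sqrt d$. There are at most $(2K)^S$ candidates, each wrong one has $\|x'-x_1\|\ge1$, and $\mathbb P(\chi_d\le t\sqrt d)\le(t\sqrt e)^d$. Hence, as $d\to\infty$, **one channel** determines $\Lambda$ with probability tending to one whenever

$$\sigma\le\tfrac1{10}(2K)^{-S/d}.\tag{2}$$

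For accurate sensors the two channel counts are far apart. We want to know whether some efficient algorithm does better than thresholding.

## 2. WORST CASE HARDNESS OF LATTICE PROBLEMS

Since exhaustive search succeeds, a negative answer needs a complexity assumption. We use Regev's *learning with errors* problem [6].

Given a dimension $r$ and an error rate $0<\beta\le1/10$, put $q=\lceil\sqrt r/\beta\rceil$ and draw a secret $c\in\mathbb Z_q^r$ uniformly. The problem $\mathrm{LWE}(r,\beta)$ is to distinguish independent samples

$$\big(b,\ \langle b,c\rangle/q+e\bmod1\big),\qquad b\text{ uniform in }\mathbb Z_q^r,\quad e\sim\mathcal N(0,\beta^2),$$

from uniform samples in $\mathbb Z_q^r\times\mathbb R/\mathbb Z$. The *advantage* of a test is the difference of its acceptance probabilities in the two cases. As usual, real numbers are kept to polynomially many digits. We consider two hypotheses.

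**(L)** For every $a<1$ and $\beta\ge\exp(-r^a)$, circuits of size $r^{O(1)}$ have advantage $r^{-\omega(1)}$.

**(SL)** There is $a\in(0,1)$ such that, for large $r$ and $\beta\ge\exp(-r^a)$, circuits of size $\exp(r^a)$ have advantage at most $\exp(-r^a)$.

Both are standard in cryptography. An efficient test for $\mathrm{LWE}(r,\beta)$ yields an efficient quantum algorithm that approximates the minimum distance of *every* $r$-dimensional lattice within a factor $\tilde O(r/\beta)$ [6, 7].

Earlier hardness results for sparse approximation are of a different kind. Reductions such as [8, 9] construct special, correlated dictionaries. For a Gaussian dictionary and one channel, it is conjectured that efficient algorithms need $d\gtrsim S\log(K/S)$, but the evidence in [10, 11] concerns restricted classes of algorithms. The closest work is by Gupte, Vafa and Vaikuntanathan [12]. They derive hardness for essentially Gaussian dictionaries from lattice problems, for one channel and in a regime where the sparse solution is not identifiable. Some lower limit on $\sigma$ is unavoidable, because lattice reduction recovers integer coefficients when the noise is exponentially small [13].

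Our contribution is a reduction that applies to identifiable supports and to many channels, and that is accurate enough to give the exact constant for thresholding when $S\gg d\log d$. The idea is that no efficient algorithm can tell Gaussian atoms from atoms lying very close to a hidden lattice. Signals built from such atoms lie close to the lattice too, so their lower digits carry almost no further information.

## 3. AVERAGE CASE OPTIMALITY OF 2-THRESHOLDING

Our main result is stated in terms of the critical number of channels

$$N_*:=4\Big(\frac Sd\Big)^2\log\frac KS .$$

**Theorem 3.1.** *Consider the sign model, and fix $\delta>0$ and $0<b<1/2$. Let $d\to\infty$ with*

$$d\log d\ll S\ll\frac{d^2}{\log d},\qquad S\ll K\le d^{O(1)},\qquad\exp(-S^b)\le\sigma\le1 .$$

*(a) With $\lceil(1+\delta)N_*\rceil$ channels, the recovery rate of 2-thresholding tends to one.*

*(b) Under (L), the recovery rate of every efficient algorithm with $N$ channels is at most*

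$$(1+o(1))\,N/N_*+o(1).$$

*In particular, $(1-\delta)N_*$ channels do not suffice to find all but $o(S)$ atoms.*

Two features deserve comment. First, the constant is exact. In this range no greedy, convex, spectral or message passing method that runs in polynomial time can reach rate $1-o(1)$ with a fixed fraction fewer channels than thresholding.

Second, if $S\le d^{2-\eta}$ for a fixed $\eta>0$, we may choose $b$ so that noise levels satisfying (2) are covered. For example, with $S=d^{3/2}$, $K=d^2$ and $\sigma=\exp(-S^{0.4})$, one channel determines the support, while efficient algorithms need $(2+o(1))\,d\log d$ channels.

The next result covers smaller supports and general discrete coefficients.

**Theorem 3.2.** *Let $d\to\infty$ with $d,S,M\le\sqrt K$. Let $X$ be discrete with energy $H\le K^{O(1)}$, and let $\sigma\ge K^{-O(1)}$. Assume either (L) and $K\le d^{O(1)}$, or (SL) with exponent $a$ and $\log K\le d^{a/3}$. Then the recovery rate of every efficient algorithm is at most*

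$$\frac{3Nd\log(Hd)}{S\log K}+o(1).\tag{3}$$

For signs and $S\le d$, this is within a factor $O(\log d)$ of Proposition 1.1. Under (SL) we may take $S$ and $d$ to be large fixed powers of $\log K$. A rate bounded away from zero then requires

$$Nd\gtrsim\frac{S\log K}{\log\log K}.$$

For $d=O(S)$, this makes the $\log K$ channels suggested in [1] necessary for sign or rounded Gaussian coefficients (on a grid of mesh $d^{-O(1)}$), up to the iterated logarithm. For $N=1$, it gives the conjectured $S\log K$ barrier in this range up to the same factor, also for exact Gaussian coefficients.

Settling for an approximation does not help.

**Corollary 3.3.** *In Theorem 3.2 let $S\le d/4$ and $\sigma=K^{-4}$, and let $x_1$ have no zero entry. With probability tending to one, $y_1$ is within $K^{-3}$ of the span of $\mathbf\Phi_\Lambda$. Yet an efficient algorithm finds $d/4$ or fewer atoms whose span is this close to $y_1$ with probability at most (3).*

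## 4. PROOFS

Several ingredients are borrowed. Exchanging a matrix for an indistinguishable one that loses information is the *lossy mode* technique of [14, 15]. Lifting residues to Gaussian variables appears in [16], Lemma 4.1 is the smoothing argument of [17], and the second moment of a Gaussian projection is used in [18]. That second moment alone would lose a factor of two here, which the tilt in Lemma 4.3 recovers.

### 4.1 Gaussians on a lattice

In Sections 4.1–4.3, $K$ is large, $d\ge2$ and $d,S,N\le K$. Put

$$\theta=(\log K)^{-1/2},\qquad\varepsilon=K^{-3}.$$

Let $\gamma_\Sigma$ be the density of $\mathcal N(0,\Sigma)$ on $\mathbb R^d$. Let $\mathcal L$ be any lattice containing $\theta\mathbb Z^d$, with covolume $V\le1$. For $s\ge1$, let $\mathcal D_s$ be the law on $\mathcal L$ with weights proportional to $\gamma_{s^2I}$.

**Lemma 4.1.** *For $\Sigma\succeq I/4$ and $z\in\mathbb R^d$,*

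$$\Big|V\sum_{v\in\mathcal L}\gamma_\Sigma(v+z)-1\Big|\le\varepsilon .$$

*Proof.* The dual lattice lies in $\theta^{-1}\mathbb Z^d$. By Poisson summation, the left side is at most

$$\sum_{j\in\mathbb Z^d\setminus\{0\}}K^{-\pi^2\|j\|^2/2}\le(1+3K^{-4.9})^d-1\le\varepsilon.\qquad\square$$

For $v\sim\mathcal D_s$ the lemma gives $\mathbb E\exp(\|v\|^2/4s^2)\le2^{d/2}e^{3\varepsilon}$. By Jensen's inequality,

$$\mathbb E\|v\|^2\le2s^2d.\tag{4}$$

**Lemma 4.2.** *Let $m\ge1$, and let $v_1,\dots,v_m\sim\mathcal D_1$ be independent. Let $\omega$ be a unit vector, let $y\in\mathcal L\cap\mathbb R\omega$, and let $-1/4\le\lambda\le1/2$. Then*

$$\mathbb E\Big[e^{-\lambda\sum_i\langle v_i,\omega\rangle^2}\,\mathbf 1\Big\{\sum_iv_i=y\Big\}\Big]\le\frac{e^{3m\varepsilon}\,V\,(1+2\lambda)^{(1-m)/2}}{(2\pi m)^{d/2}}\exp\Big(-\frac{(1+2\lambda)\|y\|^2}{2m}\Big).$$

*Proof.* Put $\Sigma=(I+2\lambda\omega\omega^\star)^{-1}\succeq I/2$. By Lemma 4.1,

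$$\mathcal D_1(v)\,e^{-\lambda\langle v,\omega\rangle^2}\le(1-\varepsilon)^{-1}(1+2\lambda)^{-1/2}\,V\gamma_\Sigma(v).$$

For $j\ge1$ we have the identity

$$\gamma_{j\Sigma}(z-v)\,\gamma_\Sigma(v)=\gamma_{(j+1)\Sigma}(z)\;\gamma_{\frac j{j+1}\Sigma}\Big(v-\frac z{j+1}\Big).$$

Summing over $v\in\mathcal L$ with Lemma 4.1 shows inductively that the $m$-fold convolution of $V\gamma_\Sigma$ on $\mathcal L$ is at most $(1+\varepsilon)^{m-1}V\gamma_{m\Sigma}$. Evaluating at $y\in\mathbb R\omega$ gives the claim. $\square$

### 4.2 The information in one channel

**Lemma 4.3.** *Suppose that $S\ge20\,(d\log S+\log(1/V))$. Let $v=(v_1,\dots,v_S)$ be independent samples of $\mathcal D_1$, and let $y=\sum_i\xi_iv_i$ with independent random signs $\xi_i$. Write $P(\cdot\,|\,v)$ for the conditional law of $y$, and put $Q=2^dV\gamma_{SI}$. Then*

$$\mathbb E\log\frac{P(y\,|\,v)}{Q(y)}\le\frac{d^2}{4S}+O\Big(1+\frac{d^3}{S^2}\Big).$$

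*Proof.* Let $\omega=y/\|y\|$, or a fixed unit vector if $y=0$. Put

$$T=\sum_i\langle v_i,\omega\rangle^2,\qquad\lambda=\frac d{2S}\le\frac1{40}.$$

By Jensen's inequality,

$$\mathbb E\log\frac{P(y|v)}{Q(y)}\le\lambda\,\mathbb ET+\log W,\qquad W:=\mathbb E\Big[e^{-\lambda T}\frac{P(y|v)}{Q(y)}\Big].\tag{5}$$

Since $\mathcal D_1$ is symmetric, we may absorb each sign $\xi_i$ into $v_i$.

*The mean of $T$.* Apply Lemma 4.2 with parameter $-1/S$, and sum over $y$ using Lemma 4.1. This gives

$$\mathbb Ee^{T/S}\le e^{4S\varepsilon}(1-2/S)^{-(S+d-1)/2}.$$

Jensen's inequality then yields

$$\mathbb ET\le S+d+O(1).\tag{6}$$

*The second moment.* The quantity $P(y|v)$ is the probability that a second, independent sign vector produces the same sum. This happens exactly when the $v_i$ sum to zero over the set where the two sign vectors differ. The size $m$ of that set is binomial with parameters $(S,1/2)$. Thus $W=\mathbb E\,W_m$, where

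$$W_m=\sum_{y\in\mathcal L}\frac1{Q(y)}\,\mathbb E\Big[e^{-\lambda T}\,\mathbf 1\Big\{\sum_{i\le m}v_i=0,\ \sum_{i>m}v_i=y\Big\}\Big].$$

For fixed $y$ the direction $\omega$ is fixed, so the expectation factors over the two groups of indices. For $0<m<S$, Lemma 4.2 applied to both groups gives

$$W_m\le\frac{e^{3S\varepsilon}(1+2\lambda)^{1-S/2}}{2^d}\Big(\frac S{2\pi m(S-m)}\Big)^{d/2}\,V\sum_{y\in\mathcal L}e^{-\|y\|^2/2s^2},\qquad s^2=\frac{S(S-m)}{m+d}\ge\frac12 .$$

Put $\Pi=2(1+2\lambda)^{1-S/2}$ and $\rho=1-2m/S$. By Lemma 4.1,

$$\frac{W_m}\Pi\le\Big(\frac{S^2}{4m(m+d)}\Big)^{d/2}=\big[(1-\rho)(1-\rho+4\lambda)\big]^{-d/2}.$$

In the two extreme cases there is only one group. For $m=S$ only $y=0$ contributes, and $W_S/\Pi\le2^{-d}$. For $m=0$,

$$W_0\le\frac{e^{3S\varepsilon}(1+2\lambda)^{(1-S)/2}}{2^d}\sum_{y\in\mathcal L}e^{-\lambda\|y\|^2/S}\le\frac\Pi V\Big(\frac{\pi S^2}{2d}\Big)^{d/2}\le\frac{\Pi\,S^d}V .$$

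With $F=(1+4\lambda)^{-d/2}$ we have therefore shown

$$\frac{W_m}\Pi\le\begin{cases}F,&\rho\le0,\\ F(1-\rho)^{-d}\le Fe^{d\rho+d\rho^2},&0<\rho\le1/2,\\ S^d/V\le e^{S/20},&\rho>1/2.\end{cases}$$

The last case has probability at most $e^{-S/8}$. It contributes at most $e^{-3S/40}\le e^{-d^2/S}\le F$ to $W/\Pi$.

For the middle case, write $e^{d\rho^2}=\mathbb E_g\,e^{\sqrt{2d}\,g\rho}$ with $g$ standard normal. Since $\mathbb Ee^{t\rho}\le e^{t^2/2S}$ for all real $t$,

$$\mathbb Ee^{d\rho+d\rho^2}\le\Big(1-\frac{2d}S\Big)^{-1/2}\exp\frac{d^2}{2(S-2d)}.$$

Collecting the three cases and using $\log(1+t)\ge t-t^2/2$ for $t\ge0$, we get

$$\log W\le-S\lambda+S\lambda^2-2d\lambda+\frac{d^2}{2S}+O\Big(1+\frac{d^3}{S^2}\Big).$$

Insert this and (6) into (5). The main terms add up to $S\lambda^2-d\lambda+d^2/2S=d^2/4S$. $\square$

### 4.3 The reduction

**Proposition 4.4.** *Let $X$ be discrete with energy $H$, and let $\sigma\le1$, $M<K/2$ and $r\ge1$. Put*

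$$\beta=\frac\sigma{HK^3},\qquad q=\lceil\sqrt r/\beta\rceil,\qquad h=r\log q+d\log(1/\theta).$$

*An algorithm with recovery rate $p$ yields a test for $\mathrm{LWE}(r,\beta)$ that calls it once, has overhead polynomial in $K$, $r$ and $\log q$, and has advantage at least*

$$\frac1K\Big(p-\frac{\mathcal I/S+\log2}{\log(K/2M)}-O(1/K)\Big).$$

*Here one may take*

$$\mathcal I=N\big(h+d\log(8H)\big).\tag{7}$$

*In the sign model with $S\ge20(d\log S+h)$, one may also take*

$$\mathcal I=d+N\Big(\frac{d^2}{4S}+O\Big(1+\frac{d^3}{S^2}\Big)\Big).\tag{8}$$

*Proof.* **Step 1: the test.** We first build a test for a matrix $R\in(\mathbb R/\mathbb Z)^{d\times K}$ with columns $R_k$. Fix $S$ disjoint blocks $\mathcal K_i$, each of $\lfloor K/S\rfloor$ indices, and proceed as follows.

1. Sample $X=DU$, and let $u_i^\star$ be the rows of $U$. Put $s_k=\alpha_i$ for $k\in\mathcal K_i$, and $s_k=1$ outside the blocks.
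2. For each $k$, sample $w_k\in\theta(R_k+\mathbb Z^d)$ with weights proportional to $\gamma_{s_k^2I}$, and put $\varphi_k=w_k/s_k$. This amounts to one-dimensional discrete Gaussian sampling in each coordinate.
3. Choose $k_i\in\mathcal K_i$ independently and uniformly, and form
$$Y=\sum_i\alpha_i\varphi_{k_i}u_i^\star+\sigma Z=\sum_iw_{k_i}u_i^\star+\sigma Z.$$
4. Run the algorithm on $Y$ with the atoms randomly permuted, and undo the permutation in its output $\Gamma$. Choose $i$ uniformly, and accept if $k_i\in\Gamma$.

**Step 2: uniform input.** If $R$ is uniform, then given $X$ the $w_k$ are independent with densities

$$\gamma_{s_k^2I}(w)\Big/\Big(\theta^d\sum_{j\in\mathbb Z^d}\gamma_{s_k^2I}(w+\theta j)\Big).$$

The denominator is within $\varepsilon$ of one, by Lemma 4.1 for $\theta\mathbb Z^d$. So, up to total variation $O(K\varepsilon)$, the dictionary is standard Gaussian and independent of $X$. The permutation makes the support uniform. Hence the test accepts with probability at least $p-O(1/K)$.

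**Step 3: structured input.** Now let $R_k=Bc_k/q+e_k\bmod1$. Here $B\in\mathbb Z_q^{d\times r}$ and $c_k\in\mathbb Z_q^r$ are uniform, $e_k\sim\mathcal N(0,\beta^2I)$, and all are independent. Condition on $B$ and set

$$\mathcal L=\theta\,(q^{-1}B\mathbb Z^r+\mathbb Z^d).$$

The index of $\theta\mathbb Z^d$ in $\mathcal L$ is $\theta^d/V\le q^r$, so $\log(1/V)\le h$.

The vector $v_k=w_k-\theta e_k$ lies in $\mathcal L$, in a uniformly random coset of $\theta\mathbb Z^d$. Given $X$, the pairs $(v_k,e_k)$ are independent, with density

$$V\,\gamma_{\beta^2I}(e)\,\gamma_{s_k^2I}(v+\theta e)$$

up to division by a factor in $[1-\varepsilon,1+\varepsilon]$. We make two small changes to this experiment.

First, take $v_k\sim\mathcal D_{s_k}$ independent of $e_k$. The relative entropy of the new law with respect to the old one is at most $K(\theta^2\beta^2d/2+3\varepsilon)=O(K^{-2})$, because $\langle v_k,e_k\rangle$ now has mean zero. By Pinsker's inequality, the change costs $O(1/K)$ in total variation.

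Second, replace $Y$ by $Y_0+\sigma Z$, where

$$Y_0=\sum_iv_{k_i}u_i^\star .$$

This shifts the Gaussian matrix $\sigma Z$ by $\theta\sum_ie_{k_i}u_i^\star$, whose expected squared Frobenius norm is at most $\beta^2dNH^2\le\sigma^2K^{-4}$. The cost in total variation is at most $K^{-2}$.

**Step 4: information.** We work in the modified experiment. Write $\mathbf k=(k_1,\dots,k_S)$ and $\mathbf v=(v_1,\dots,v_K)$, and let $\mathrm{Ent}$ denote entropy. The vector $\mathbf k$ is independent of the dictionary and influences the algorithm only through $Y_0$. Hence

$$I(\mathbf k;\Gamma)\le I(\mathbf k;Y_0\mid\mathbf v,D).$$

We show that the right side is at most $\mathcal I$.

Each column $y$ of $Y_0$ lies in $\mathcal L$. By (4) and the symmetry of $\mathcal D_s$, it satisfies $\mathbb E\|y\|^2\le2dH^2$. The weights $V\gamma_{H^2I}$ have total mass at most $1+\varepsilon$ on $\mathcal L$, so Gibbs' inequality gives

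$$\mathrm{Ent}(y)\le\log(1/V)+\tfrac d2\log(2\pi H^2)+d+\varepsilon\le h+d\log(8H).$$

Summing over the columns gives the bound with (7).

In the sign model, all columns of $Y_0$ lie in the coset $t=\sum_iv_{k_i}+2\mathcal L$, which takes at most $2^d$ values. Given $(\mathbf v,\mathbf k)$, they are independent and identically distributed. Thus

$$I(\mathbf k;Y_0\mid\mathbf v)\le d\log2+N\big[\mathrm{Ent}(y\mid t)-\mathrm{Ent}(y\mid\mathbf v,\mathbf k)\big].$$

By Lemma 4.1 with $\Sigma=SI/4$, the weights $Q=2^dV\gamma_{SI}$ have mass at most $1+\varepsilon$ on each coset of $2\mathcal L$. The bracket is therefore at most

$$\varepsilon+\mathbb E\log\frac{P(y\mid v_{k_1},\dots,v_{k_S})}{Q(y)}.$$

The $v_{k_i}$ are independent samples of $\mathcal D_1$, so Lemma 4.3 gives the bound with (8).

**Step 5: the advantage.** Let $p_1$ be the acceptance probability in the modified experiment. Let $p_0$ be the value it would have if $\Gamma$ were independent of $\mathbf k$. Then

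$$p_0\le\frac M{S\lfloor K/S\rfloor}\le\frac{2M}K.$$

Write $\mathrm{kl}$ for binary relative entropy. Data processing, convexity and the independence of the $k_i$ give Fano's inequality in the form

$$p_1\log\frac K{2M}-\log2\le\mathrm{kl}(p_1\|p_0)\le\frac1S\sum_iI(k_i;\Gamma)\le\frac{\mathcal I}S .$$

Together with Steps 2 and 3, this bounds the advantage between uniform and structured $R$ from below.

Finally, given $d$ samples of $\mathrm{LWE}(r,\beta)$, use their first components as the rows of $B$ and their second components as a randomly chosen column of $R$. Generate the earlier columns as structured and the later ones as uniform. This hybrid argument divides the advantage by $K$. $\square$

### 4.4 The lower bounds

*Proof of Theorem 3.1(b).* We may assume $N\le N_*$, so that $N\le K$. Apply Proposition 4.4 with $H=\sqrt S$ and $r=\lceil\sqrt S\rceil$. For any fixed $a\in(2b,1)$ and large $d$,

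$$\log(1/\beta)\le S^b+O(\log d)\le r^a.$$

Since $K=r^{O(1)}$, hypothesis (L) forces the advantage to be $o(1/K)$.

Moreover $d\log S+h=o(S)$, so (8) applies. As $d\ll S\ll d^2$, it gives

$$\frac{\mathcal I}S=(1+o(1))\frac{Nd^2}{4S^2}+o(1).$$

Dividing by $\log(K/2S)\to\infty$ proves the claim. $\square$

*Proof of Theorem 3.2.* We may assume $N\le K$, since otherwise (3) exceeds one. We may also assume $\sigma\le1$, since an algorithm can add noise itself.

Take $r=\lceil\sqrt d\rceil$. Then $\log(1/\beta)$ and $\log q$ are $O(\log K)$, and either hypothesis forces the advantage to be $o(1/K)$. For large $d$ we have $\log K\le d^{1/3}$, so $h\le o(d)+\frac d6\log d$, and (7) is at most $Nd\log(Hd)$. Since $\log(K/2M)\ge\frac13\log K$, we obtain (3). $\square$

*Proof of Corollary 3.3.* With probability tending to one, the noise in $y_1$ has norm at most $K^{-3}$.

A fixed atom is within $K^{-2}$ of the span of $\lfloor d/2\rfloor$ fixed other atoms with probability at most $K^{-d}$. There are at most $K^{d/2+1}$ such choices, so with probability tending to one this never happens.

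On these two events, suppose that $|\Gamma|\le d/4$ and that $\Gamma$ misses an atom of $\Lambda$. That atom has a coefficient of modulus at least one. Hence $y_1$ is at distance at least $K^{-2}-K^{-3}>K^{-3}$ from the span of $\mathbf\Phi_\Gamma$. A successful output therefore contains $\Lambda$, and Theorem 3.2 applies with $M=\lfloor d/4\rfloor$. $\square$

### 4.5 Thresholding

*Proof of Proposition 1.1.* Put $A=YY^\star-d^{-1}\mathrm{tr}(YY^\star)I$. Thresholding ranks the atoms by the scores $\psi_k^\star A\psi_k$.

*The matrix $A$.* Given $X$, the matrix $YY^\star$ is distributed as $\sum_n\nu_ng_ng_n^\star$. Here the $g_n\in\mathbb R^d$ are independent standard Gaussian vectors, and the $\nu_n$ are the eigenvalues of $X^\star X+\sigma^2I$.

We use the standard bounds $\|X\|\le\sqrt S+O_P(\sqrt N)$ and $\|(g_1,\dots,g_N)\|\le\sqrt d+\sqrt N+O_P(1)$ [19, Theorem 5.39 and Corollary 5.35]. With probability tending to one, they give $\nu_n\le(1+o(1))S$ and

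$$\|A\|\le(2+o(1))\,S(d+N).$$

Next write $A=\sum_n\nu_nA_n$, where the matrices $A_n=g_ng_n^\star-d^{-1}\|g_n\|^2I$ are independent and centred. In the expansion of $\|A\|_F^2$, the diagonal terms sum to at most $(1+o_P(1))NS^2d^2$. The inner products $\langle A_n,A_{n'}\rangle$ with $n<n'$ are centred and uncorrelated, with variance $O(d^2)$, so the other terms contribute $O_P(NS^2d)$. Thus

$$\|A\|_F\le(1+o_P(1))\,Sd\sqrt N.$$

*Atoms outside $\Lambda$.* Such an atom $\varphi$ is independent of the traceless matrix $A$. By the Gaussian chaos and chi-square bounds [20, Section 2.4 and Example 2.12], with probability at least $1-2e^{-t}$,

$$\varphi^\star A\varphi\le2\|A\|_F\sqrt t+2\|A\|t,\qquad\|\varphi\|^2\ge d-2\sqrt{dt}.$$

Take $t=\kappa+\sqrt\kappa$, so that $Ke^{-t}=o(S)$. Then all but $o_P(S)$ of these atoms score at most

$$(1+o(1))\big(2S\sqrt{N\kappa}+4S\kappa+4SN\kappa/d\big)\le\Big(1-\frac\delta{2+2\delta}+o(1)\Big)Nd.$$

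Here we used $2S\sqrt{N\kappa}\le Nd/2+2S^2\kappa/d$, the lower bound on $N$, and $S\kappa\ll d^2$.

*Atoms in $\Lambda$.* Write $Y=\varphi\xi^\star+Y'$, where $\xi^\star$ is the atom's row of $X$, and define $A'$ from $Y'$ as above. The atom's score is

$$(1-1/d)\big(N\|\varphi\|^2+2\varphi^\star Y'\xi\big)+\psi^\star A'\psi=(1+o_P(1))Nd+O_P(\sqrt{dNS})+O_P(S\sqrt N).$$

The error terms come from Chebyshev's inequality, since $\varphi$, $\xi$ and $Y'$ are independent. Both are $O_P(Nd/\sqrt\kappa)$.

So all but $o_P(S)$ atoms of $\Lambda$ outscore all but $o_P(S)$ of the other atoms, which proves the proposition. $\square$

Theorem 3.1(a) follows by applying the proposition with $\delta/2$, because $S/d\to\infty$ and $N_*\ll S$.

## 5. CONCLUSIONS

Thresholding was proposed in [1] as an inexpensive substitute for pursuit algorithms. For Gaussian dictionaries with random supports and signs, in the range of Theorem 3.1 and under hypothesis (L), it needs asymptotically as few channels as any efficient algorithm. This remains true at noise levels where a single channel determines the support.

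Three limitations remain. First, the sharp threshold concerns finding all but $o(S)$ atoms. Just below $N_*$ we bound the recovery rate by about $N/N_*$, and we do not show that it tends to zero. Second, for $S\le d$ our bounds differ by a factor of order $\log d$, which comes from counting the lattice points that a sum of $S$ atoms can reach. Third, with two or more channels the reduction needs each row of $X$ to be proportional to an integer vector. It therefore covers the Gaussian model of [1] only after rounding, and only through Theorem 3.2.
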